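# The Effect of Timing in Network-Constrained Markets with Affine Demand: Sharp Welfare Bounds and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cournot competition on a capacitated network is modeled in two ways. In the simultaneous game, producers take the flows chosen by the system operator as given, and the equilibrium solves a concave program. In the sequential game, producers anticipate the dispatch, and pure equilibria may fail to exist. For affine demand and convex costs, we determine how far the first game can misrepresent the second.

On every network, every mixed or correlated equilibrium of the sequential game attains, in expectation, at least 3/4 of the simultaneous welfare. The constant is optimal. For single-market producers and pure equilibria, the simultaneous prices are guaranteed upper bounds at all nodes if and only if the feasible net imports form a base polytope. For a DC network with positive capacities, this means that the network is radial.

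We then let the capacities shrink at rate $\varepsilon$. On transport networks with one producer per market and quadratic costs, all limits of the rescaled mixed equilibria are equilibria of a zero-sum all-pay contest on the network. A weighted sum of the prices falls below its simultaneous value by $\Gamma\sqrt\varepsilon+o(\sqrt\varepsilon)$ in expectation, with the same $\Gamma$ for all equilibria. This gives the exact leading-order effect of a thin line in the linear Borenstein–Bushnell–Stoft model.

## I. Introduction

Any model of market power on a transmission network must specify whether producers anticipate the response of the system operator (SO). If they do not, one obtains the simultaneous game of [1], [4]. For affine demand, this game has an essentially unique equilibrium, which can be computed for markets of realistic size. If they do, one obtains the sequential game of [2], [3]. This game is closer to the operation of a nodal or coupled market, but it can lack pure equilibria already with two nodes. The two games also represent two market designs, namely separate auctions for transmission rights and market coupling [5], [6].

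Como, Fagnani, Massai, and Vanelli [1] develop the simultaneous game for general networks and multi-market producers, and calibrate it to the Italian day-ahead market. After comparing the two timings on a two-market example, they suggest that their model may overstate markups and welfare losses. We ask whether this is true in general, on which networks, and by how much. A general answer has to cover mixed equilibria, which may be the only ones.

All our results assume affine inverse demand, convex costs, and an SO that maximizes the Walrasian welfare. They are of three kinds.

1. **Welfare.** Every correlated equilibrium of the sequential game attains at least $3/4$ of the simultaneous welfare in expectation (Theorem 1). This holds on every network, also with multi-market producers and non-separable costs. With single-market producers, at most $\nu$ per market, the constant is $(3\nu+2)/(4\nu+2)$. Both constants are optimal. Thus the simultaneous game can *understate* the welfare loss, and we find exactly by how much.

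2. **Prices.** Consider single-market producers and pure equilibria. The simultaneous prices dominate the sequential ones at every node, for all market data, if and only if the feasible net imports form a base polytope (Theorem 2). Every transport network has this property. A DC network with positive capacities has it if and only if it is radial (Corollary 1).

3. **Size of the gap.** The mean-square price gap is bounded by a sum of products of outputs and capacities (Theorem 3). Now scale the capacities by a small $\varepsilon$. For single-market producers with quadratic costs and positive production in every isolated market, the root-mean-square gap is either zero or of exact order $\sqrt\varepsilon$ (Theorem 4). On transport networks with one such producer per market, we identify the limits of the mixed equilibria and the coefficient of $\sqrt\varepsilon$ (Theorem 5).

For instance, join two identical monopolies, with demand $1-z$ and zero cost, by a line of small capacity $\chi$. The simultaneous game predicts the price $1/2$. In every equilibrium of the sequential game, the expected average price is $1/2-\frac23\sqrt\chi+o(\sqrt\chi)$.

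### Related work

Borenstein, Bushnell, and Stoft [2] showed that a thin line between identical monopolies destroys all pure equilibria. They examined the mixed equilibria numerically and observed output gains that are large relative to the capacity. Downward, Zakeri, and Philpott [3] studied when the uncongested Cournot outcome is an equilibrium on a network. We know of no earlier analytic description of the thin-line mixed equilibria.

The closest comparison of the two timings is due to Neuhoff [5]. He finds that integration mitigates market power in unconstrained or partially constrained networks, and that it raises aggregate output in meshed networks whose constraints are permanently binding. His observation that redispatch makes demand more responsive is the idea behind our Lemma 1. Ehrenmann and Neuhoff [6] show that the two-node ranking does not extend to all networks; see also the numerical study [7]. Theorem 2 identifies the networks on which a node-by-node ranking holds, and it allows the two games to congest different lines. Xu, Cai, Bose, and Wierman [8] show that the efficiency loss of the simultaneous game is unbounded. They bound that of the sequential game in certain settings where it has a pure equilibrium. Theorem 1 requires neither a special network nor a pure equilibrium.

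Several of our tools come from other problems. The completion of squares in Theorem 1 is familiar from selfish routing [10], and the use of small deviations to treat correlated equilibria follows [11]. Lemma 4 is a lattice argument in the style of [12]. That a generator can raise prices elsewhere through loop flows is known from [13].

Our limit game is a network version of the all-pay auction [14] and resembles the Bertrand networks of [15]. The convergence proof adapts the fact that coarse correlated equilibria of zero-sum polymatrix games have Nash marginals [16]. The invariance of $\Gamma$ parallels a result of Hajiaghayi and Shin [17]. They prove that a weighted aggregate price distribution is common to all Bertrand network equilibria with given revenues, and they also exploit the symmetry of the adjacency matrix.

### Structure of the paper and notation

Section II defines the two games. Sections III and IV compare welfare and prices. Section V studies the size of the gap, Section VI works out two cases, and Section VII concludes.

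A prime denotes transposition, $\mathbf 1$ is the all-one vector, and $\delta^{(j)}$ is the $j$-th unit vector. Inequalities between vectors and the operations $\wedge$, $\vee$, $(\cdot)^+$ are entrywise. The one-sided derivatives of a convex function $\Psi$ of one variable are $\partial^\pm\Psi$. We set $\operatorname{sgn}(0)=0$.

## II. Model and problem statement

### A. Market network

We use the network model of [1]. The markets $\mathcal M=\{1,\dots,m\}$ are the nodes of a connected graph with incidence matrix $B$. The column of a link from $j$ to $h$ is $\delta^{(h)}-\delta^{(j)}$. The links have finite capacities $c^+,c^-\ge0$ in the two directions, and a matrix $H$ with $BH=B$ describes the flow physics. The set of feasible net imports is
$$\mathcal R=\{By:\ -c^-\le Hy\le c^+\}.$$
It is a polytope that contains $0$ and lies in the hyperplane $\mathbf 1'r=0$.

We speak of a *transport network* if $H=I$. We speak of a *DC network* if $H=DB'L^\dagger B$, where $D$ is the positive diagonal matrix of susceptances and $L=BDB'$. A network is *radial* if it becomes a tree when parallel links are merged.

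### B. Producers and system operator

Producer $i\in\{1,\dots,n\}$ chooses a vector $x_i\in\mathbb R^m_+$ supported on the markets it can access, at cost $\Psi_i(x_i)$. It is *local* if it can access only one market. In that case we treat $x_i$ as a scalar. The total output is $q=\sum_ix_i$ and the net consumption is $z=q+r$, with $r\in\mathcal R$. As in [1], net consumption is not constrained in sign. The following assumption holds throughout.

**Assumption 1.** The inverse demands are $\Phi_j(z_j)=\alpha_j-\beta_jz_j$ with $\beta_j>0$. The costs $\Psi_i$ are continuous, convex, and nonnegative, with $\Psi_i(0)=0$.

Since $\mathcal R$ is bounded, there is a $K$ such that every action with an entry of at least $K-1$ earns a negative profit, whatever the other producers and the SO do. Such actions are strictly dominated by $0$. We therefore restrict all entries to $[0,K]$, call the resulting action sets $\mathcal X_i$, and let $\mathcal X=\prod_i\mathcal X_i$.

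Define
$$\langle u,v\rangle=\sum_j\beta_ju_jv_j,\qquad \|u\|^2=\langle u,u\rangle,\qquad \bar\beta=\Big(\sum_j\beta_j^{-1}\Big)^{-1}.$$
The Walrasian welfare is $\omega(x,z)=\alpha'z-\frac12\|z\|^2-\sum_i\Psi_i(x_i)$. Given $q$, it is maximized over $\mathcal R$ at a unique point $r(q)$. We write
$$z(q)=q+r(q),\qquad p(q)=\Phi(z(q)),\qquad W(x)=\omega(x,z(q)).$$
By concavity, $r(q)$ is characterized by
$$r(q)\in\operatorname*{argmax}_{r\in\mathcal R}\ p(q)'r. \tag{1}$$

**Lemma 1.** Let $\Delta q,\Delta z,\Delta p$ be the differences between the values of $q,z(q),p(q)$ at two output vectors. Then
$$\|\Delta z\|^2\le\langle\Delta z,\Delta q\rangle,\qquad\|\Delta z\|\le\|\Delta q\|.$$
If $\Delta q=t\delta^{(j)}$ with $t>0$, then $\bar\beta t\le-\Delta p_j\le\beta_jt$.

*Proof.* Applying (1) at both points gives $0\le\Delta p'\Delta r=-\langle\Delta z,\Delta z-\Delta q\rangle$. This is the first inequality, and the second follows by Cauchy–Schwarz. If $\Delta q=t\delta^{(j)}$, then $-t\Delta p_j=\langle\Delta z,\Delta q\rangle$. This quantity is at most $\|\Delta q\|^2=\beta_jt^2$. It is at least $\|\Delta z\|^2\ge\bar\beta(\mathbf 1'\Delta z)^2=\bar\beta t^2$. ∎

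### C. Simultaneous and sequential games

In the *simultaneous game*, the SO chooses $r\in\mathcal R$ to maximize $\omega(x,q+r)$. Producer $i$ maximizes $x_i'\Phi(q+r)-\Psi_i(x_i)$ with $r$ fixed. All payoffs are concave in the player's own action. Hence $(x^*,r^*)$ is a Nash equilibrium if and only if $r^*=r(q^*)$ and, with $p^*=p(q^*)$,
$$\Psi_i(x_i)-\Psi_i(x_i^*)\ge(x_i-x_i^*)'p^*-\langle x_i^*,x_i-x_i^*\rangle\qquad\forall i,\ \forall x_i\in\mathcal X_i. \tag{2}$$
These are the optimality conditions for the strictly concave function $\omega(x,q+r)-\frac12\sum_i\|x_i\|^2$ on $\mathcal X\times\mathcal R$. So there is exactly one pure equilibrium, as in [1, Theorem 2]. Starred symbols refer to it, and $W^*=W(x^*)$.

In the *sequential game*, the players are the producers and the payoffs are
$$\pi_i(x)=x_i'p(q)-\Psi_i(x_i).$$

**Definition 1.** A random profile $x$ in $\mathcal X$ is a *correlated equilibrium* (CE) of the sequential game if
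$$\mathbb E\,\pi_i(g(x_i),x_{-i})\le\mathbb E\,\pi_i(x)$$
for every $i$ and every measurable $g:\mathcal X_i\to\mathcal X_i$. It is a *coarse correlated equilibrium* (CCE) if this holds for every constant $g$.

Every pure or mixed Nash equilibrium is a CE, and every CE is a CCE. The payoffs are continuous by Lemma 1, so a mixed Nash equilibrium exists [18]. For a random profile $x$, we write $q,r,z,p$ for the induced random vectors. Our problem is to compare them with the starred ones.

## III. Welfare under the two timings

We begin with two consequences of the equilibrium conditions. For $\xi_i\in\mathcal X_i$, let
$$\ell_i(\xi_i)=(\xi_i-x_i)'p-\Psi_i(\xi_i)+\Psi_i(x_i).$$
This is what producer $i$ would gain by moving to $\xi_i$ if prices stayed fixed.

**Lemma 2.** In every CE, $\mathbb E\,\ell_i(\xi_i)\le\frac14\|\xi_i\|^2$ for every $i$ and $\xi_i\in\mathcal X_i$.

*Proof.* For $t\in(0,1)$, consider the deviation $x_i^t=x_i+t(\xi_i-x_i)$, and let $td$ be the resulting change of $z$. By convexity of $\Psi_i$, the deviation gains at least $t\,[\ell_i(\xi_i)-\langle x_i^t,d\rangle]$. Lemma 1 gives $\langle\xi_i-x_i,d\rangle\ge\|d\|^2$. Since $x_i^t=\xi_i-(1-t)(\xi_i-x_i)$,
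$$\langle x_i^t,d\rangle\le\langle\xi_i,d\rangle-(1-t)\|d\|^2\le\frac{\|\xi_i\|^2}{4(1-t)}.$$
The expected gain is nonpositive, and the claim follows as $t\to0$. ∎

**Lemma 3.** Consider a CE and a local producer $i$ in market $j$, and let $\hat p_i=\mathbb E[p_j\mid x_i]$. Almost surely,
$$\hat p_i-\beta_jx_i\le\partial^+\Psi_i(x_i),\qquad\text{and}\qquad \hat p_i-\bar\beta x_i\ge\partial^-\Psi_i(x_i)\ \text{ if }x_i>0. \tag{3}$$
Moreover, almost surely,
$$x_i<x_i^*\quad\Longrightarrow\quad\hat p_i\le p_j^*-\beta_j(x_i^*-x_i). \tag{4}$$

*Proof.* In a CE we have $x_i<K-1$ almost surely. Fix $t\in(0,1)$. By Lemma 1, moving to $x_i+t$ gains at least
$$t\,[p_j-\beta_j(x_i+t)]-\Psi_i(x_i+t)+\Psi_i(x_i),$$
and moving to $(1-t)x_i$ gains at least
$$-tx_i\,[p_j-\bar\beta(1-t)x_i]+\Psi_i(x_i)-\Psi_i((1-t)x_i).$$
Either move can be made on any measurable set of values of $x_i$. Hence both expressions have nonpositive conditional expectation given $x_i$. Dividing by $t$ and letting $t\to0$ along a sequence gives (3). If $x_i<x_i^*$, then (2) gives $\partial^+\Psi_i(x_i)\le p_j^*-\beta_jx_i^*$, and (4) follows. ∎

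**Theorem 1.** Under Assumption 1, on every network, every CE of the sequential game has the following properties.

(i) $\displaystyle\mathbb E\,W(x)\ge\max_{\xi\in\mathcal X}\Big\{W(\xi)-\frac14\sum_i\|\xi_i\|^2\Big\}\ge\frac34W^*$.

(ii) If all producers are local and each market has at most $\nu$ of them, then
$$\mathbb E\,W(x)\ge W^*-\frac{\nu}{4\nu+2}\sum_i\|x_i^*\|^2\ge\frac{3\nu+2}{4\nu+2}\,W^*.$$

The constants $3/4$ and $(3\nu+2)/(4\nu+2)$ are optimal, even for pure equilibria on star networks with linear costs.

*Proof.* Let $\xi\in\mathcal X$ induce $\tilde q$ and $\tilde z=z(\tilde q)$. The gross surpluses $\alpha'z-\frac12\|z\|^2$ at $z$ and at $\tilde z$ differ by $p'(z-\tilde z)+\frac12\|z-\tilde z\|^2$. By (1), $p'(z-\tilde z)\ge p'(q-\tilde q)$. Therefore, for all $x,\xi\in\mathcal X$,
$$W(x)-W(\xi)\ge\tfrac12\|z-\tilde z\|^2-\sum_i\ell_i(\xi_i). \tag{5}$$
Apply (5) with $x=x^*$ and $\xi=0$. We have $W(0)\ge0$ because $0\in\mathcal R$. Using (2) with $x_i=0$, we obtain
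$$W^*\ge\sum_i\big[(x_i^*)'p^*-\Psi_i(x_i^*)\big]\ge\sum_i\|x_i^*\|^2. \tag{6}$$

(i) The first inequality follows from (5) and Lemma 2. The second follows by taking $\xi=x^*$ and using (6).

(ii) Let producer $i$ sell in market $j$, and put $d=x_i^*-x_i$ and $\hat\ell_i=\mathbb E[\ell_i(x_i^*)\mid x_i]$. If $d\le0$, the second inequality in (3) and convexity give $\hat\ell_i\le0$. If $d>0$, the first inequality in (3) gives $\hat\ell_i\le\beta_j(x_i^*-d)d$, while (4) gives $\mathbb E[z_j-z_j^*\mid x_i]\ge d$. By Jensen's inequality, in both cases
$$\hat\ell_i-\frac{\beta_j}{2\nu}\mathbb E\big[(z_j-z_j^*)^2\mid x_i\big]\le\beta_j\max_{u\ge0}\Big\{x_i^*u-\Big(1+\frac1{2\nu}\Big)u^2\Big\}=\frac{\nu}{4\nu+2}\|x_i^*\|^2.$$
Take expectations and sum over $i$. Each market occurs at most $\nu$ times, so the claim follows from (5) with $\xi=x^*$ and from (6).

Example 1 below shows that the constant in (ii) is optimal. Letting $\nu\to\infty$ shows the same for (i). ∎

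**Example 1.** Fix $\nu\ge1$, let $\gamma=(\nu+1)/(2\nu+1)$, and let $N$ be large. Consider a star with the following markets.

- The hub has demand $1-z$ and $\nu$ producers with zero cost.
- Each of $N$ leaves has demand $1-N^2z$ and one producer with unit cost $\gamma$. Its link has capacity $\nu+3$.
- One further leaf has demand $1+(\nu-z)/N$ and no producer. Its link has capacity $\nu$.

Let $T$ be the total output and $\lambda=N/(N+1)$. For $T\le\nu+2$, the first $N$ links do not bind, and all producers receive the price
$$1+\min\Big\{\lambda(\nu-T),\ \frac{\nu-T}{N+1/\lambda}\Big\}.$$
This is concave and decreasing in $T$. By Lemma 1, a producer that pushes $T$ beyond $\nu+2$ receives a nonpositive price. Hence first-order conditions suffice for equilibrium in both games.

In the simultaneous equilibrium, each hub producer supplies $p^*$ and each leaf producer supplies $(p^*-\gamma)/N^2$. The common price $p^*\in(\gamma,1)$ solves
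$$\nu p^*+(p^*-\gamma)/N=\nu+(1-p^*)/\lambda.$$
As $N\to\infty$, we get $p^*\to1$ and $W^*\to\nu$.

The sequential game has a pure equilibrium with outputs $p/\lambda$ and $(p-\gamma)/\lambda$, respectively, where
$$p=\frac{1+\lambda\nu+N\gamma}{1+\nu+N}\in(\gamma,1).$$
Here $p\to\gamma$. With $u=1-\gamma$, the hub consumes $u$ in the limit, and the leaves produce $(\nu+1)u$ in total. Thus
$$W\to\nu+u-\frac{u^2}2-(1-u)(\nu+1)u=\nu\,\frac{3\nu+2}{4\nu+2}.$$
All consumptions are positive in both equilibria. Anticipation lowers the price, but it shifts production to the expensive firms.

**Remark 1.** There is no constant-factor bound in the opposite direction (cf. [8]). Join two markets with demands $1-Nz$ and $1-z$ by a link of capacity $1$, and place a single zero-cost producer in the first. As $N\to\infty$, $W^*\to0$, while the sequential welfare tends to $3/8$.

## IV. Nodal prices and network structure

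We call $\mathcal R$ a *base polytope* if
$$\mathcal R=\Big\{r:\ \mathbf 1'r=0,\ \ \sum_{j\in\mathcal U}r_j\le f(\mathcal U)\ \ \forall\,\mathcal U\subseteq\mathcal M\Big\}$$
for a submodular set function $f$ with $f(\emptyset)=f(\mathcal M)=0$. We use two classical facts, found in [19].

(F1) For a base polytope, $\sigma(p):=\max_{r\in\mathcal R}p'r=\int_{\mathbb R}f(\{j:p_j>t\})\,dt$. Consequently $\sigma(p)+\sigma(\tilde p)\ge\sigma(p\wedge\tilde p)+\sigma(p\vee\tilde p)$.

(F2) A polytope in the hyperplane $\mathbf 1'r=0$ is a base polytope if and only if each of its edges is parallel to some $\delta^{(j)}-\delta^{(h)}$ (Tomizawa's theorem).

**Lemma 4.** Let $\mathcal R$ be a base polytope. Suppose that $q_j\ge\tilde q_j$ for every $j$ with $p_j(q)>p_j(\tilde q)$. Then $p(q)\le p(\tilde q)$.

*Proof.* Let $p,r$ and $\tilde p,\tilde r$ correspond to $q$ and $\tilde q$, and let $d=(p-\tilde p)^+$. By (1) and (F1),
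$$p'r+\tilde p'\tilde r\ge\sigma(p-d)+\sigma(\tilde p+d)\ge(p-d)'r+(\tilde p+d)'\tilde r.$$
So $d'(r-\tilde r)\ge0$. If $d_j>0$, then $z_j<\tilde z_j$ and $q_j\ge\tilde q_j$, so $r_j<\tilde r_j$. Hence $d=0$. ∎

For local producers, let $x^\flat$ maximize the concave function $W(x)-\frac{\bar\beta}2\sum_ix_i^2$ on $\mathcal X$, and let $p^\flat=p(q^\flat)$. This is the outcome when every producer perceives the slope of the aggregate demand, as in [9].

**Theorem 2.** For a given network, the following are equivalent.

(i) $\mathcal R$ is a base polytope.

(ii) For all demands and all families of local producers satisfying Assumption 1, every pure equilibrium of the sequential game satisfies $p\le p^*$.

When they hold, every such equilibrium satisfies $p^\flat\le p\le p^*$.

*Proof.* Assume (i), and let $x$ be a pure equilibrium. If $p_j>p_j^*$, then (4) shows that $x_i\ge x_i^*$ for every producer in market $j$. Lemma 4 gives $p\le p^*$.

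Next, suppose that a producer in market $j$ has $x_i>x_i^\flat$. By (3) and the optimality of $x^\flat$,
$$p_j-\bar\beta x_i\ge\partial^-\Psi_i(x_i)\ge\partial^+\Psi_i(x_i^\flat)\ge p_j^\flat-\bar\beta x_i^\flat,$$
so $p_j>p_j^\flat$. Thus $p_j^\flat>p_j$ implies $q_j^\flat\ge q_j$, and Lemma 4 gives $p^\flat\le p$.

Now assume that (i) fails. By (F2), $\mathcal R$ has an edge whose direction $e$, normalized by $e'e=1$, has at least three nonzero entries. Two of them have the same sign, say $e_je_h>0$. Let $r^e$ be the midpoint of the edge. Let $p^e$ be a vector such that the edge is exactly the set of maximizers of $(p^e)'r$ on $\mathcal R$. Adding a multiple of $\mathbf 1$, we may take $p^e$ large and positive.

Set $\beta=\mathbf 1$ and $\alpha=p^e+r^e$. For some $t_0>0$ and all $t\in[0,t_0]$,
$$r(t\delta^{(j)})=r^e-te_je,\qquad p(t\delta^{(j)})=p^e-t(\delta^{(j)}-e_je).$$
Indeed, this import vector lies on the edge, and this price vector is orthogonal to $e$ and close to $p^e$, so (1) holds. On this interval $p_j$ decreases at rate $\lambda=1-e_j^2\in(0,1)$, while $p_h$ increases at rate $e_je_h$.

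Place a single producer in market $j$, with unit cost $p_j^e-\eta>0$, where $0<\eta\le\lambda t_0$. By Lemma 1, outputs above $\eta/\lambda$ are unprofitable. The sequential output is therefore $\eta/(2\lambda)$. The simultaneous output is $\eta/(1+\lambda)$, which is smaller. Hence $p_h>p_h^*$, and (ii) fails. ∎

**Remark 2.** The counterexample does not depend on negative consumption. Choose $w$ larger than every feasible export, take $p^e>2w\mathbf 1$ and $t_0$ small, and add $w$ to every $\alpha_j$. Add to every market a producer with cost $M(x-w)^+$, with $M$ large. By Lemma 1, producing $w$ is optimal for these producers in both games. The prices are as before, and all consumptions are positive.

**Corollary 1.** Property (ii) of Theorem 2 holds on every transport network. On a DC network with positive capacities, it holds if and only if the network is radial.

*Proof.* For a transport network, $\mathcal R$ is a sum of segments parallel to the columns of $B$. Its edges are parallel to these columns, so (F2) applies. The same is true of a radial DC network, because each bundle of parallel links splits its total flow in fixed proportions.

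Conversely, consider a DC network with positive capacities whose polytope
$$\mathcal R=\{r:\ \mathbf 1'r=0,\ -c^-\le DB'L^\dagger r\le c^+\}$$
is a base polytope. It has dimension $m-1$. Each facet has a normal $v=L^\dagger(\delta^{(h)}-\delta^{(j)})$, up to sign, for some adjacent markets $j,h$. Each facet also has a normal that is the indicator vector of a set. Normals are unique up to scaling and adding multiples of $\mathbf 1$, so $v$ takes exactly two values.

Since $Lv=\delta^{(h)}-\delta^{(j)}$, at every market other than $j,h$ the value of $v$ is a weighted average of the neighboring values. As only two values occur, it equals all of them. So the only links joining the two level sets of $v$ are those between $j$ and $h$. Thus $\{j,h\}$ is a bridge of the graph obtained by merging parallel links.

A polytope of dimension $m-1$ has $m-1$ linearly independent facet normals. The merged graph therefore has at least $m-1$ bridges, and so it is a tree. ∎

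The Italian model in [1] is radial and has local producers. Two concave programs therefore bracket every zonal price of every pure sequential equilibrium of that model. For quadratic costs, an averaged comparison holds with loop flows and randomization as well.

**Corollary 2.** On any network, let all producers be local with costs $\gamma_ix_i+Q_ix_i^2$. Let $w_j=\beta_j^{-1}+\sum_i(\beta_j+2Q_i)^{-1}$, where the sum runs over the producers in market $j$ with $x_i^*>0$. Then every CE satisfies $w'\mathbb Ep\le w'p^*$.

*Proof.* If $x_i^*>0$, then $x_i^*=(p_j^*-\gamma_i)/(\beta_j+2Q_i)$, and (3) gives $\mathbb Ex_i-x_i^*\ge(\mathbb Ep_j-p_j^*)/(\beta_j+2Q_i)$. Otherwise $\mathbb Ex_i-x_i^*\ge0$. Sum over $i$ and use $\sum_i(x_i-x_i^*)=\mathbf 1'(z-z^*)=-\sum_j(p_j-p_j^*)/\beta_j$. ∎

## V. Size of the gap and thin lines

We measure the discrepancy between the two games by the mean-square price gap
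$$\mathcal E=\mathbb E\|z-z^*\|^2=\sum_j\beta_j^{-1}\,\mathbb E(p_j-p_j^*)^2.$$

### A. A bound for all capacities

Let $a_i=x_i-x_i^*$ and $t\in(0,1]$. The deviation from $x_i$ to $x_i-ta_i$ changes the imports by $\Delta_ir=r(q-ta_i)-r(q)$. It changes the revenue of producer $i$ by $-ta_i'p+\langle x_i-ta_i,\,ta_i-\Delta_ir\rangle$. By convexity and (2), it lowers the cost by at least $t(a_i'p^*-\langle x_i^*,a_i\rangle)$. Hence the gain is at least
$$t\langle a_i,z-z^*\rangle+t(1-t)\|a_i\|^2-\langle x_i-ta_i,\Delta_ir\rangle. \tag{7}$$

**Theorem 3.** Let $\bar r_j=\max_{r\in\mathcal R}r_j$. Under Assumption 1, on every network, every CCE satisfies
$$\mathcal E\le\sum_j\beta_j\,q_j^*\,(\bar r_j-\mathbb Er_j).$$

*Proof.* For $t=1$, the deviation in (7) is the constant $x_i^*$. Summing over $i$ and using $\Delta_ir\le\bar r-r$ gives $\mathbb E\langle q-q^*,z-z^*\rangle\le\langle q^*,\bar r-\mathbb Er\rangle$. By Lemma 1, the left-hand side is at least $\mathcal E$. ∎

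Example 2 will show that this bound can hold with asymptotic equality.

### B. Exact agreement or a square-root gap

We now multiply all capacities by $\varepsilon\in(0,1]$, so that the feasible set is $\varepsilon\mathcal R$. The bound $K$ is kept fixed. Let $x^\circ,q^\circ,p^\circ$ describe the Cournot equilibrium of the isolated markets, which is the simultaneous equilibrium for $\varepsilon=0$. Adding the inequalities (2) for $x^*$ and for $x^\circ$ gives
$$\sum_i\|x_i^*-x_i^\circ\|^2\le-\langle q^*-q^\circ,\ q^*-q^\circ+r^*\rangle\le\tfrac14\|r^*\|^2. \tag{8}$$
Thus, in the simultaneous game, thin lines change outputs, prices, and welfare by $O(\varepsilon)$.

Let $\mathcal F$ be the face of $\mathcal R$ on which $(p^\circ)'r$ is maximal. On a transport network with positive capacities, $\mathcal F$ is a single point exactly when all adjacent markets have different isolated prices.

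**Theorem 4.** Fix a network, and fix demands and costs satisfying Assumption 1.

(i) If $\mathcal F$ is a single point, then for all small $\varepsilon$ the profile $x^*$ is a pure equilibrium of the sequential game and is its only CE.

(ii) Suppose that $\mathcal F$ is not a single point, that all producers are local with costs $\gamma_ix_i+Q_ix_i^2$, and that $q_j^\circ>0$ for every $j$. Then there is $c_0>0$ such that $c_0\varepsilon\le\mathcal E\le\varepsilon/c_0$ for all small $\varepsilon$ and every CE.

*Proof.* Below, $M$ denotes constants that do not depend on $\varepsilon$ or on the equilibrium. Sum (7) over $i$ with $t=1/2$ and use Lemma 1. Since actions are bounded, every CE satisfies
$$\sum_i\mathbb E\|a_i\|^2\le M\sum_i\mathbb E\,\|r(q-a_i/2)-r(q)\|. \tag{9}$$
In particular, $\sum_i\mathbb E\|a_i\|^2=O(\varepsilon)$.

(i) All price vectors near $p^\circ$ have the same unique maximizer in $\mathcal R$. By (1), (8), and Lemma 1, there is $\rho>0$ such that, for small $\varepsilon$, we have $r(q)=r^*$ whenever $\|q-q^*\|\le\rho$. Since $\varepsilon\mathcal R$ has diameter $O(\varepsilon)$, it follows that
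$$\|r(q)-r^*\|\le M\varepsilon\|q-q^*\|^2\qquad\text{for all }q.$$
Then (9) gives $\sum_i\mathbb E\|a_i\|^2\le M\varepsilon\sum_i\mathbb E\|a_i\|^2$. For small $\varepsilon$ this forces $x=x^*$ almost surely. Since a CE exists, $x^*$ is an equilibrium.

(ii) The upper bound follows from Theorem 3. If the lower bound fails, there is a sequence of CE with $\varepsilon\to0$ and $\mathcal E=o(\varepsilon)$. By (8), $(p-p^\circ)/\sqrt\varepsilon\to0$ in probability along this sequence.

Fix a market $j$, a producer $i$ in it with $x_i^\circ>0$, and $t>0$. Let $\tilde p,\tilde r$ result from the deviation to $x_i+t\sqrt\varepsilon$. Since imports are $O(\varepsilon)$,
$$(\tilde p-p^\circ)/\sqrt\varepsilon\to-t\beta_j\delta^{(j)}\quad\text{in probability}.$$
The polytope $\mathcal R$ has finitely many vertices. So by (1), with probability tending to one, $\tilde r/\varepsilon$ lies in $\mathcal F$ and $\tilde r_j/\varepsilon=\underline r_j:=\min_{r\in\mathcal F}r_j$.

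The deviation gains exactly
$$t\sqrt\varepsilon\,\big[p_j-\gamma_i-(\beta_j+2Q_i)x_i\big]-(\beta_j+Q_i)t^2\varepsilon+\beta_j(x_i+t\sqrt\varepsilon)(r_j-\tilde r_j).$$
The bracket vanishes at the simultaneous equilibrium, because $x_i^*>0$ for small $\varepsilon$. By (9), its expectation is $O(\sqrt\varepsilon)$. Taking expectations and dividing by $\varepsilon$, we get
$$\beta_jx_i^\circ\,\big(\mathbb Er_j/\varepsilon-\underline r_j\big)\le M(t+t^2)+o(1),$$
with $M$ independent of $t$. As $t$ is arbitrary, $\limsup\mathbb Er_j/\varepsilon\le\underline r_j$. Summing over $j$ gives $0\le\sum_j\underline r_j$. But $\mathcal F$ contains two distinct zero-sum vectors, so $\sum_j\underline r_j<0$. This is a contradiction. ∎

### C. The limit of the mixed equilibria

We now compute the leading term for networks of local monopolies. We allow the isolated prices to vary with $\varepsilon$. This will show that the square-root effect does not require exact ties: it persists for price differences of order $\sqrt\varepsilon$.

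**Assumption 2.**

(i) The network is a transport network with capacities $\varepsilon c^\pm$.

(ii) Each market $j$ has exactly one producer, also labeled $j$. It is local and has cost $\gamma_jx_j+Q_jx_j^2$.

(iii) The numbers $\beta_j$, $Q_j$, and $x_j^\circ=(\alpha_j-\gamma_j)/(2\beta_j+2Q_j)>0$ do not depend on $\varepsilon$. The isolated prices are $p_j^\circ=\bar p_j-\theta_j\sqrt\varepsilon$, for fixed $\bar p,\theta\in\mathbb R^m$.

Fixed demands and costs correspond to $\theta=0$. Define the rescaled actions and the weights
$$s_j=\theta_j+\frac{\beta_j(x_j-x_j^\circ)}{\sqrt\varepsilon},\qquad\kappa_j=\frac{\beta_j+Q_j}{\beta_j^3\,x_j^\circ}.$$
Then $s_j$ is a rescaled price cut, since
$$p_j=\bar p_j-\sqrt\varepsilon\,s_j+O(\varepsilon) \tag{10}$$
uniformly in $x$. If $\bar p_j=\bar p_h$, let $C_{jh}$ be the sum of $(c_k^++c_k^-)/2$ over the links $k$ joining $j$ and $h$. Otherwise let $C_{jh}=0$. The matrix $C$ is symmetric and has zero diagonal.

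**Definition 2.** The *network contest* is the game in which each player $j$ chooses $s_j\in\mathbb R$ and receives
$$\sum_hC_{jh}\operatorname{sgn}(s_j-s_h)-\kappa_j(s_j-\theta_j)^2.$$

Each link is a prize that goes to the endpoint with the larger price cut, and every player pays for its cut. The game is zero-sum apart from terms that depend only on a player's own action.

**Theorem 5.** Under Assumptions 1 and 2, the following hold.

(i) Every sequence of CCE of the sequential game with $\varepsilon\to0$ has a subsequence along which the law of each $s_j$ converges weakly, together with its first two moments. The limits $(\mu_1,\dots,\mu_m)$ form a mixed Nash equilibrium of the network contest.

(ii) The measure $\sum_j\kappa_j(s-\theta_j)\,\mu_j(ds)$ is nonnegative and is the same for all mixed Nash equilibria of the contest. Its total mass $\Gamma$ is zero if and only if $\theta$ is a pure equilibrium of the contest. In particular, $\Gamma>0$ if $\theta_j\le\theta_h$ and $\kappa_j(\theta_h-\theta_j)^2<2C_{jh}$ for some $j,h$.

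(iii) Uniformly over all CCE, as $\varepsilon\to0$,
$$\sum_j\kappa_j\,(p_j^*-\mathbb Ep_j)=\Gamma\sqrt\varepsilon+o(\sqrt\varepsilon),\qquad\mathbb E\,W(x)-W^*=\sum_jx_j^\circ\,(p_j^*-\mathbb Ep_j)+O(\varepsilon).$$

*Proof.* For a profile $\mu$ of probability measures on $\mathbb R$, let
$$G_j(s)=\sum_hC_{jh}\int\operatorname{sgn}(s-u)\,\mu_h(du),\qquad U_j(s,\mu)=G_j(s)-\kappa_j(s-\theta_j)^2,$$
and let $\Lambda(\mu)=\sum_j\kappa_j\int(s-\theta_j)^2\mu_j(ds)$. Since $C$ is symmetric and sgn is odd, any two profiles with finite second moments satisfy
$$\sum_j\int U_j(s,\mu)\,\tilde\mu_j(ds)+\sum_j\int U_j(s,\tilde\mu)\,\mu_j(ds)=-\Lambda(\mu)-\Lambda(\tilde\mu). \tag{11}$$

*Step 1: convergence.* Let $\pi_j^\circ$ be the isolated monopoly profit. Completing the square gives $\pi_j=\pi_j^\circ-(\beta_j+Q_j)(x_j-x_j^\circ)^2-\beta_jx_jr_j$. So we may replace $\pi_j$ by the normalized payoff
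$$V_j=\frac{\pi_j-\pi_j^\circ}{\varepsilon\beta_jx_j^\circ}=-\kappa_j(s_j-\theta_j)^2-\frac{x_j}{x_j^\circ}\,\frac{r_j}{\varepsilon}.$$
The last term is uniformly bounded. The deviation to $x_j^\circ$ therefore shows that $\mathbb E(s_j-\theta_j)^2$ and $\mathbb EV_j$ are bounded, uniformly over $\varepsilon$ and over all CCE.

By (1), a link whose endpoints have different prices is saturated toward the higher price (see also [1, Theorem 3]). Suppose that $\varepsilon$ is small, that all $|s_h|\le\varepsilon^{-1/4}$, and that $|s_j-s_h|\ge\varepsilon^{1/4}$ for all $h\ne j$. Then (10) determines the flow on every link at $j$, and
$$-r_j/\varepsilon=b_j+\sum_hC_{jh}\operatorname{sgn}(s_j-s_h). \tag{12}$$
The constants $b_j$ arise as follows. A link $k$ from $j$ to $h$ contributes to $b_j$ the amount $(c_k^+-c_k^-)/2$ if $\bar p_j=\bar p_h$, the amount $c_k^+$ if $\bar p_j<\bar p_h$, and the amount $-c_k^-$ if $\bar p_j>\bar p_h$. It contributes the opposite amount to $b_h$. Hence $\sum_jb_j=0$.

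Pass to a subsequence along which the law of $s_j$ converges to some $\mu_j$, the second moments converge, and $\mathbb EV_j-b_j\to v_j$. We have $\sum_jr_j=0$ and $\mathbb E|x_j-x_j^\circ|\to0$. By lower semicontinuity of second moments,
$$\sum_jv_j=-\lim\sum_j\kappa_j\,\mathbb E(s_j-\theta_j)^2\le-\Lambda(\mu). \tag{13}$$

Let $s$ be a point that is not an atom of any $\mu_h$, and let producer $j$ deviate to the output corresponding to $s$. After the deviation, (12) holds with probability tending to one. The CCE inequality gives in the limit $U_j(s,\mu)\le v_j$. This extends to all $s$, because $U_j(s,\mu)$ is the average of its two one-sided limits.

Integrate this inequality against $\mu_j$ and sum over $j$. By (11) with $\tilde\mu=\mu$, we obtain $-\Lambda(\mu)\le\sum_jv_j$. Together with (13), this forces equality throughout. Thus $U_j(s,\mu)=v_j=\max U_j(\cdot,\mu)$ for $\mu_j$-almost every $s$, and $\mu$ is a Nash equilibrium of the contest. Equality in (13) shows that the second moments converge to those of $\mu$. The first moments converge because the second moments are bounded. This proves (i). In particular, the contest has a mixed equilibrium.

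*Step 2: regularity.* Let $\mu$ be any mixed equilibrium of the contest, and let $S_j$ be the set of maximizers of $U_j(\cdot,\mu)$. Then $\mu_j(S_j)=1$. Since $G_j$ is bounded and nondecreasing, $S_j$ is a bounded subset of $[\theta_j,\infty)$. We claim that $\mu_j$ consists of a possible atom at $\theta_j$ and a bounded density $\varphi_j$.

Let $C_{jh}>0$, $u\in S_h$, and $w\ge u$. Comparing the action $u$ of player $h$ with actions decreasing to $w$ gives
$$C_{jh}\,\mu_j([u,w])\le G_h(w+)-G_h(u)\le\kappa_h\big[(w-\theta_h)^2-(u-\theta_h)^2\big].$$
All supports are bounded. So there is a constant $M$ with $\mu_j([u,w])\le M(w-u)$ for all such $j,h,u,w$.

Now let $s\in S_j$ with $s>\theta_j$, and let $0<\eta<s-\theta_j$. Since $s$ is optimal and $s-\eta$ is cheaper, $G_j(s)>G_j(s-\eta)$. Hence $\mu_h([s-\eta,s])>0$ for some $h$ with $C_{jh}>0$, and there is a point $u\in S_h\cap[s-\eta,s]$. It follows that $\mu_j([s,w])\le M(w-s+\eta)$ for $w\ge s$. Letting $\eta\to0$ gives $\mu_j([s,w])\le M(w-s)$.

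As $\mu_j$ is concentrated on $S_j$, we conclude that $\mu_j((a,w])\le M(w-a)$ whenever $\theta_j\le a<w$. This proves the claim. It also shows that $G_j$ has derivative $2(C\varphi(s))_j$ at almost every $s$.

*Step 3: invariance.* Let $\mu$ and $\tilde\mu$ be two equilibria, with payoffs $v_j,\tilde v_j$ and densities $\varphi_j,\tilde\varphi_j$. Applying (11) to each equilibrium alone gives $\sum_jv_j=-\Lambda(\mu)$ and $\sum_j\tilde v_j=-\Lambda(\tilde\mu)$.

Now apply (11) to the pair. Each integral on the left is at most the corresponding $v_j$ or $\tilde v_j$, and the right-hand side is the sum of these bounds. So every bound is attained. In particular, $\tilde\mu_j$ is concentrated on the set $S_j$ of maximizers of $U_j(\cdot,\mu)$.

At almost every $s$ with $\tilde\varphi_j(s)>0$, the derivative of $U_j(\cdot,\mu)$ therefore vanishes, that is, $(C\varphi(s))_j=\kappa_j(s-\theta_j)$. The same holds with the two equilibria exchanged. Hence, almost everywhere,
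$$\sum_j\kappa_j(s-\theta_j)\tilde\varphi_j(s)=\tilde\varphi(s)'C\varphi(s)=\varphi(s)'C\tilde\varphi(s)=\sum_j\kappa_j(s-\theta_j)\varphi_j(s).$$
The atom of $\mu_j$ at $\theta_j$ receives weight zero, so the two measures in (ii) coincide.

Since $S_j\subseteq[\theta_j,\infty)$, this measure is nonnegative. It vanishes exactly when every $\mu_j$ is the point mass at $\theta_j$. By invariance, this happens exactly when $\theta$ is an equilibrium. Under the last condition in (ii), player $j$ gains by moving from $\theta_j$ to just above $\theta_h$, so $\theta$ is not an equilibrium. This proves (ii).

*Step 4: prices and welfare.* By (8) and (10),
$$p_j^*-\mathbb Ep_j=\sqrt\varepsilon\;\mathbb E(s_j-\theta_j)+O(\varepsilon).$$
By (i) and (ii), every sequence of CCE has a subsequence along which $\sum_j\kappa_j\mathbb E(s_j-\theta_j)\to\Gamma$. This gives the first formula in (iii), uniformly over all CCE.

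Finally, imports affect welfare by $O(\varepsilon)$, and the isolated markup in market $j$ is $\beta_jx_j^\circ$. Expanding around $x^\circ$ and using (8),
$$W(x)-W^*=\sum_j\beta_jx_j^\circ(x_j-x_j^\circ)-\sum_j\Big(\frac{\beta_j}2+Q_j\Big)(x_j-x_j^\circ)^2+O(\varepsilon).$$
The quadratic term has expectation $O(\varepsilon)$ by Step 1, and $\beta_j(x_j-x_j^\circ)=p_j^*-p_j+O(\varepsilon)$. The second formula follows. ∎

## VI. Two case studies

By Theorem 5, a single equilibrium of the contest determines $\Gamma$ for all equilibria of the sequential game. In this section the network is a transport network, and each link has the same capacity in both directions. Every market has demand $1-z$ and one producer with zero cost. Then $x_j^\circ=1/2$, $\kappa_j=2$, and $\theta=0$. In the simultaneous game, $r^*=0$ and $p_j^*=1/2$ for all capacities.

**Example 2 (regular networks).** Suppose that the capacities of the links at each market add up to $\varepsilon$, so that $C\mathbf 1=\mathbf 1$. Let every player use the distribution function $s^2$ on $[0,1]$. The payoff is $(2s^2-1)-2s^2=-1$ on $[0,1]$ and is lower elsewhere. This is therefore an equilibrium of the contest, with mean $2/3$ and second moment $1/2$. By Theorem 5, every CCE satisfies
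$$\frac1m\sum_j\mathbb Ep_j=\frac12-\frac23\sqrt\varepsilon+o(\sqrt\varepsilon),\qquad\mathbb E\,W(x)-W^*=\frac m3\sqrt\varepsilon+o(\sqrt\varepsilon).$$
The marginal welfare value of capacity at $\varepsilon=0$ is thus infinite in the sequential game and zero in the simultaneous game. Parts (i) and (ii) of Theorem 5 also give $\mathcal E=m\varepsilon/2+o(\varepsilon)$. The bound of Theorem 3 is exactly $m\varepsilon/2$, so it is asymptotically attained.

For $m=2$ this is the linear model of [2]. There, the uncongested Cournot outcome becomes an equilibrium at $\varepsilon=1-2\sqrt2/3$, where the withholding profit $(1-\varepsilon)^2/4$ falls to the Cournot profit $2/9$. The price reduction at that capacity is $1/6\approx0.167$, while the leading term $\frac23\sqrt\varepsilon$ gives $0.159$. So the leading term is within five percent even at the point where the pure equilibrium appears.

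**Example 3 (a line that weakens competition).** Take four markets on a path $1,2,3,4$. The two outer links have capacity $\varepsilon$, and the middle link has capacity $\eta\varepsilon$, with $0<\eta\le1$. Let players $2$ and $3$ use the distribution function $s^2$ on $[0,1]$. Let players $1$ and $4$ choose $0$ with probability $\eta$ and use that same distribution otherwise.

Players $1$ and $4$ earn $-1$ on $[0,1]$ and less elsewhere. Players $2$ and $3$ earn
$$2\big(\eta+(1-\eta)s^2\big)-1+\eta(2s^2-1)-2s^2=\eta-1$$
on $(0,1]$ and less elsewhere. Hence this is an equilibrium of the contest, and every CCE of the sequential game satisfies
$$\frac14\sum_j\mathbb Ep_j=\frac12-\frac{2-\eta}3\sqrt\varepsilon+o(\sqrt\varepsilon).$$
Enlarging the middle link from almost nothing to the size of the other two halves the leading-order price reduction and welfare gain. The inner producers now have more at stake, so the outer ones stop contesting the links.

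## VII. Conclusion

For affine demand, we have determined what the tractable simultaneous game guarantees about the sequential one. Three quarters of its welfare is a lower bound on every network and for every correlated equilibrium, and no larger fraction is. For local producers and pure equilibria, its prices are guaranteed upper bounds exactly when the feasible imports form a base polytope. With thin lines, it is exact when the isolated prices determine the dispatch. For local monopolies with quadratic costs on transport networks, the error of order $\sqrt\varepsilon$ is described by a zero-sum contest.

We have not identified the coefficient of $\sqrt\varepsilon$ on meshed DC networks or with several producers per market, where Theorem 4 gives only the order of the gap. These cases and nonlinear demand remain open.
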